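# On matching the best subdivision strategy in the conical algorithm for concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some subdivision strategy lets the conical algorithm prove a given lower bound on a concave minimization problem in $n$ variables with $N$ final cones. We ask how closely this can be matched without knowing that strategy. For piecewise linear objectives, we show that every black-box strategy needs $\exp(\Omega(n))$ cones or function evaluations on some instances with $N\le n$. For explicit input, it is NP-hard to distinguish instances where $n$ cones suffice from those where $\exp(\Omega(n))$ are necessary. We then give a randomized method without cones which proves the bound, up to a dilation of the level set by $1+\varepsilon$, with $\exp(O(\sqrt{n\log(N+n)\log n}))$ expected evaluations, provided that $1/\varepsilon$ and the conditioning are polynomial in $n$. This counts evaluations only, not running time. The exponent is optimal among all black-box methods up to a factor $O(\log n)$.

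**Keywords:** Global optimization, concave minimization, conical algorithm, subdivision strategy, oracle complexity.

## 1 Introduction

Given a concave function $f:\mathbb R^n\to\mathbb R$, a matrix $\mathbf A$ and a vector $\mathbf b$, we study the problem

$$\left|\begin{array}{ll}\text{minimize}&f(\mathbf x)\\ \text{subject to}&\mathbf{Ax}\le\mathbf b,\quad \mathbf x\ge\mathbf 0.\end{array}\right.\tag{1}$$

To establish that an incumbent is nearly optimal, one must prove that $f\ge\gamma$ on the feasible set, for a level $\gamma$ slightly below the incumbent value. The *conical algorithm*, which goes back to Tuy [19], does so by splitting the orthant into simplicial cones until each passes a linear programming test. The splitting points are left to a *subdivision strategy*. The theory of these strategies has concentrated on convergence, which Jaumard and Meyer [10] and Locatelli [12] proved for ω-subdivision. Ishihama and Kuno [9] gave another proof from the dual of the test. They also introduced *generalized ω-subdivision*, in which any point of a certain face may be used, and asked for a procedure to select that point. One such procedure is ω-bisection [11].

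Convergence does not tell us how well the points can be selected. Some related facts are known. Deciding whether a single simplex fits between two polyhedra is NP-hard [20]. Short proofs are hard to find in resolution [2] and in branching on integer variables [6]. Testing containment of convex bodies with polynomially many queries loses a factor of order $n/\log n$ in the worst case [5]. To our knowledge, no published result determines how well an algorithm can compete with the best conical subdivision of the same instance.

In this paper, we make that comparison for a fixed level $\gamma$. Let $N$ be the least number of final cones over all strategies.

1. Every strategy that accesses $f$ through values and supergradients, randomized or not, needs $\exp(\Omega(n))$ cones or evaluations on some instances with $N\le n$ (Theorem 7). The short subdivision is a generalized ω-subdivision, so no black-box selection procedure is nearly optimal even within the class of [9]. For explicit bilinear programs, distinguishing $N\le n$ from $N\ge\exp(\Omega(n))$ is NP-hard (Theorem 8).
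2. If cones are abandoned and the level set may be dilated by $1+\varepsilon$, then $\exp(O(\sqrt{n\log(N+n)\log 2\kappa}))$ expected evaluations suffice. Here $\kappa$ is a condition number divided by $\varepsilon$, and other computation is not counted (Theorem 11).
3. For polynomially bounded $\kappa$, no black-box method improves this exponent by more than a factor $O(\log n)$ (Theorem 14).

The second result adapts a sampling idea of Patel and Vempala [16], who obtained an exponent of the same form for learning polyhedra with a margin. The two lower-bound constructions are the main technical contribution.

## 2 Conical Algorithm

Following the notation of [9], put

$$D=\{\mathbf x\mid \mathbf{Ax}\le\mathbf b\},\quad \Lambda_1=\{\mathbf x\mid\mathbf x\ge\mathbf 0\},\quad F=D\cap\Lambda_1,\quad C=\{\mathbf x\mid f(\mathbf x)\ge\gamma\}.$$

Let $B$ be the Euclidean unit ball and $\mathbf 1$ the all-ones vector. We assume that

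(a) $\mathbf b>\mathbf 0$ and $\gamma<f(\mathbf 0)$;

(b) numbers $\rho,R>0$ are given with $\rho B\subset C\subset RB$ and $F\subset RB$.

The task is to prove $F\subset C$.

### Deletion test

Let $\Lambda\subset\Lambda_1$ be spanned by linearly independent generators $\mathbf d_1,\dots,\mathbf d_n$. Let $\mathbf q_j$ be the *γ-extension* along $\mathbf d_j$, that is, the last point of $C$ on its ray. With $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_n]$, put

$$\zeta(\Lambda)=\max\{\mathbf 1\cdot\mathbf Q^{-1}\mathbf x\mid \mathbf x\in D\cap\Lambda\},$$

and let $\omega(\Lambda)$ be a maximizer. The cone is *deleted* if $\zeta(\Lambda)\le1$. In that case $D\cap\Lambda\subset\operatorname{conv}\{\mathbf 0,\mathbf q_1,\dots,\mathbf q_n\}\subset C$.

### Subdivision

Let $\mathbf d=\sum_j\pi_j\mathbf d_j\in\Lambda$ have at least two positive coefficients. Subdividing $\Lambda$ via $\mathbf d$ creates, for each $i$ with $\pi_i>0$, a child in which $\mathbf d$ replaces $\mathbf d_i$. A point $\sum_j\lambda_j\mathbf d_j$ of $\Lambda$ lies in this child if and only if

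$$\lambda_i/\pi_i=\min\{\lambda_j/\pi_j\mid\pi_j>0\}.\tag{2}$$

Its coefficients there are $\lambda_i/\pi_i$ on $\mathbf d$ and $\lambda_j-\pi_j\lambda_i/\pi_i$ on $\mathbf d_j$, $j\ne i$. The subdivision is a *generalized ω-subdivision* if $\mathbf d$ lies in the smallest face of $\Lambda$ containing $\omega(\Lambda)$.

**Definition 1.** Let $N(f)$ be the least number of leaves of a subdivision tree with root $\Lambda_1$ whose leaves are all deleted. Let $S(f)$ be the least number of points of $C$ whose convex hull contains $F$. Either number may be infinite. □

**Proposition 1.** $S(f)\le N(f)+n$.

*Proof.* A tree with $N$ leaves has at most $N-1$ subdivision points. Take their γ-extensions, those of the $n$ unit vectors, and $\mathbf 0$. □

### Black-box methods

An *evaluation* at $\mathbf x\in\mathbb R^n$ returns $f(\mathbf x)$, a supergradient chosen by the oracle, and, if $\mathbf x\neq\mathbf 0$, the γ-extension along $\mathbf x$. A *black-box method* knows $\mathbf A,\mathbf b,\gamma,\rho,R$ and accesses $f$ only by evaluations. It may use randomness and unlimited computation.

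A *black-box strategy* is such a method that grows a subdivision tree, evaluates every generator, and stops when all leaves are deleted. It may also make evaluations elsewhere. The next lemma is the usual indistinguishability argument of oracle complexity [15].

**Lemma 2.** *Fix an oracle for $f_0$, and let $f_\theta$ be a random function. Suppose that, for each $\mathbf x$, the answer for $f_0$ is valid for $f_\theta$ with probability at least $1-\pi$. Let the oracle for $f_\theta$ give that answer whenever it is valid. Then the runs of a method on $f_0$ and $f_\theta$, with the same random bits, agree in their first $K$ evaluations with probability at least $1-K\pi$.*

*Proof.* Fix the random bits. The points evaluated in the run on $f_0$ do not depend on $\theta$. Apply the union bound to the first $K$ of them. □

### A class of instances

In our lower bounds $n$ is sufficiently large, $\eta=n^{-3}$, and one of the variables is called $x_0$. We take $f=-\varphi$ and $\gamma=-L$, where $L\ge1$ and $\varphi$ is convex, piecewise linear and positively homogeneous. Moreover,

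$$\eta\|\mathbf x\|_1\le\varphi(\mathbf x)\le3\|\mathbf x\|_1\ \text{ on }\mathbb R^n,\qquad x_0\le1,\ \ \|\mathbf x\|_1=O(n(x_0+\eta))\ \text{ on }F.\tag{3}$$

Hence (b) holds with $\rho=L/(3\sqrt n)$ and $R=L/\eta$, so that $R/\rho=3n^{7/2}$.

The γ-extension along $\mathbf d$ is $L\mathbf d/\varphi(\mathbf d)$, which is determined by the function value. Writing

$$\varphi^\Lambda\Big(\sum_j\lambda_j\mathbf d_j\Big)=\sum_j\lambda_j\varphi(\mathbf d_j),$$

we have $\zeta(\Lambda)=\max_{D\cap\Lambda}\varphi^\Lambda/L$. Call $\Lambda$ *thin* if $x_0\le n^{-2}$ on $D\cap\Lambda$.

**Lemma 3.** *If $\mathbf x\in D\cap\Lambda$ and $x_0\le n^{-2}$, then $\varphi^\Lambda(\mathbf x)<L$. In particular, thin cones are deleted.*

*Proof.* Since $\|\cdot\|_1$ is linear on $\Lambda_1$, (3) gives $\varphi^\Lambda(\mathbf x)\le3\|\mathbf x\|_1=O(1/n)$. □

## 3 Exponential Gap between Strategies

Put $\alpha=10^{-5}$, $H=10^6$ and $c_0=4\cdot10^{-9}$. Fix an even integer $g>0$ with $\ln(g+1)\le c_0g/2$. Let $p=g\ell$ and $n=2p+1$, and divide $\{1,\dots,p\}$ into $\ell$ groups of size $g$.

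Write $\mathbf x=(x_0,\mathbf u,\mathbf v)$ with $\mathbf u,\mathbf v\in\mathbb R^p$, and put $\mathbf w=\mathbf w(\mathbf x)=\mathbf u-\mathbf v$. Define $D$ by the following constraints, for all $j$ and all groups $G$:

$$\begin{gathered}x_0\le1,\qquad |w_j|\le x_0+\eta,\qquad \Big|\sum_{i\in G}w_i\Big|\le\eta,\\ u_j\ge2x_0-\eta,\qquad 2x_0-\eta\le v_j\le(H+3)x_0+\eta.\end{gathered}\tag{4}$$

Let $Z\subset[-1,1]^p$ be a polytope, possibly empty, whose points are constant on each group. Define

$$Y_Z=\{\boldsymbol\sigma\in[-1,1]^p\mid\boldsymbol\sigma\cdot\mathbf z\le\alpha p\ \ \forall\mathbf z\in Z\},\qquad \varphi_Z(\mathbf x)=\eta\|\mathbf x\|_1+\max_{\boldsymbol\sigma\in Y_Z}\boldsymbol\sigma\cdot\mathbf w.$$

Take $f_Z=-\varphi_Z$ and $L=(1+3\alpha)p$. Conditions (a) and (3) hold, and $\varphi_\emptyset(\mathbf x)=\eta\|\mathbf x\|_1+\|\mathbf w\|_1$.

Call $\boldsymbol\beta\in\{0,1\}^p$ *balanced* if it has $g/2$ ones in each group. For balanced $\boldsymbol\beta$ and any $\boldsymbol\beta'\in\{0,1\}^p$, the point

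$$x_0=1,\qquad \mathbf v=3\cdot\mathbf 1+H\boldsymbol\beta',\qquad \mathbf u=\mathbf v+2\boldsymbol\beta-\mathbf 1\tag{5}$$

is feasible. It has $\varphi_Z\ge p$, because its $\mathbf w$ belongs to $Y_Z$. On the other hand, $\varphi_Z\le p+o(1)$ on $F$. Thus $F\subset C$ for every $Z$, and nearly optimal incumbents are known in advance. The whole difficulty lies in the subdivision.

**Lemma 4.** *If $Z$ contains a vector $\mathbf z\in\{-1,1\}^p$, then $N(f_Z)\le n$. This bound is achieved by generalized ω-subdivisions.*

*Proof.* If $z_j=1$, write $(x_j,x_j')=(u_j,v_j)$. Otherwise write $(x_j,x_j')=(v_j,u_j)$. Then $z_jw_j=x_j-x_j'$. Let $\mathbf e_0,\mathbf e_j,\mathbf e_j'$ be the corresponding unit vectors.

First subdivide $\Lambda_1$ via $\mathbf d=\mathbf e_0+(1+\alpha)\sum_{j=1}^p\mathbf e_j$. By (2), the child that loses $\mathbf e_j$, $j\ge1$, satisfies $x_j\le(1+\alpha)x_0$. Since $x_j\ge2x_0-\eta$ on $D$, it is thin. In the remaining child, the coefficients on $\mathbf d,\mathbf e_j,\mathbf e_j'$ are $x_0$, $x_j-(1+\alpha)x_0$ and $x_j'$.

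For $j=1,\dots,p$ in turn, subdivide the remaining cone via $\mathbf e_j+\mathbf e_j'$. Feasible points of the child that loses $\mathbf e_j'$ satisfy

$$(1+\alpha)x_0\le x_j-x_j'\le x_0+\eta,$$

so this child is thin. In the other child, the coefficient on $\mathbf e_j'$ is $(1+\alpha)x_0-z_jw_j$.

We obtain $2p$ thin cones and one cone $\Lambda$ with generators $\mathbf d$, $\mathbf e_j+\mathbf e_j'$ and $\mathbf e_j'$. We have $\mathbf w(\mathbf d)=(1+\alpha)\mathbf z$ and $\mathbf w(\mathbf e_j+\mathbf e_j')=\mathbf 0$. Also $|\mathbf z\cdot\mathbf w|\le\ell\eta$ on $D$. Therefore, on $D\cap\Lambda$,

$$\varphi_Z^\Lambda(\mathbf x)\le\eta\|\mathbf x\|_1+(1+\alpha)\alpha p\,x_0+\sum_{j=1}^p\big((1+\alpha)x_0-z_jw_j\big)\le(1+\alpha)^2p+o(1)\le L.$$

So all $2p+1=n$ leaves are deleted.

If an intermediate cone is already deleted, we stop there. Otherwise its ω-point has $x_0>n^{-2}$ by Lemma 3. By (4), the numbers $x_0$, $x_j-(1+\alpha)x_0$ and $x_j'$ are then positive at that point. Hence the next subdivision is a generalized ω-subdivision. □

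The point $\mathbf d$ shifts the feasible set to one side of every kink $w_j=0$. Without a cheap point of this kind, a cone would need almost three generators for each $j$, whereas it has only two. The next lemma makes this precise. Its first part resembles the rectangle bounds for nonnegative rank (see [18]).

**Lemma 5.** *Let $p\ge10$, let $\boldsymbol\beta,\boldsymbol\beta'$ be independent and uniform in $\{0,1\}^p$, and put $\boldsymbol\xi=(\boldsymbol\beta,\mathbf 1-\boldsymbol\beta,\boldsymbol\beta')$. Let $\Gamma\subset\mathbb R^{3p}$ be a fixed cone generated by at most $2p+1$ nonnegative vectors. Then the $\ell_1$-distance $\Delta$ from $\boldsymbol\xi$ to $\Gamma$ satisfies*

$$\Pr[\Delta\le10^{-4}p]\le\exp(-c_0p).$$

*Proof.* For $\mathbf y\ge\mathbf 0$ let $\operatorname{exc}(\mathbf y)=\sum_i(y_i-\xi_i)^+$. Say that $\mathbf y$ *fits* if $\operatorname{exc}(\mathbf y)\le\|\mathbf y\|_1/1000$. We first show that, for fixed $\mathbf y$,

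$$\Pr[\mathbf y\text{ fits}]\le0.52^{\|\mathbf y\|_1}.\tag{6}$$

With $\bar y_i=\min\{y_i,1\}$ we have

$$\operatorname{exc}(\mathbf y)=\|\mathbf y-\bar{\mathbf y}\|_1+\sum_i\bar y_i(1-\xi_i).$$

Put $\tau=(1+e^{-4})/2$. Jensen's inequality gives $\mathbb E\exp(-4\bar y_i(1-\xi_i))\le\tau^{\bar y_i}$. The two such factors that depend on the same $\beta_j$ are negatively correlated, and factors that depend on different bits are independent. Since $e^{-4}\le\tau$, it follows that $\mathbb E\exp(-4\operatorname{exc}(\mathbf y))\le\tau^{\|\mathbf y\|_1}$. Markov's inequality and $e^{0.004}\tau<0.52$ give (6).

Next take a nonzero generator $\mathbf y$, scaled so that $\|\mathbf y\|_\infty=1$, and put $s=\|\mathbf y\|_1$. By convexity, the numbers $t\ge0$ for which $t\mathbf y$ fits form an interval $[0,t^*]$. It is bounded because $\operatorname{exc}(t\mathbf y)\ge ts-3p$. Put $X=t^*s$.

For $t\le1$ we have $\operatorname{exc}(t\mathbf y)=t\operatorname{exc}(\mathbf y)$, so $X>0$ implies that $\mathbf y$ fits. Together with (6), this gives

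$$\Pr[X\ge m]\le0.52^{\max\{m,s\}}\qquad(m>0).$$

If $s>10$, integration gives $\mathbb EX\le(s+2)\,0.52^s<0.6$. If $s\le10$, then $t^*-1\le\operatorname{exc}(t^*\mathbf y)\le t^*/100$, and so

$$\mathbb EX\le\frac{100}{99}\,s\,0.52^s\le\frac{100}{99\,e\ln(1/0.52)}<0.6.$$

Now write a nearest point of $\Gamma$ as $\mathbf h=\sum_k\mathbf y^k$, where $\mathbf y^k$ is a nonnegative multiple of the $k$th generator. Let $X_k$ be the variable $X$ of that generator. Whether or not $\mathbf y^k$ fits,

$$\|\mathbf y^k\|_1\le X_k+1000\operatorname{exc}(\mathbf y^k).$$

Moreover $\sum_k\operatorname{exc}(\mathbf y^k)\le\operatorname{exc}(\mathbf h)\le\Delta$, since $(a-c)^++(b-c)^+\le(a+b-c)^+$ for $a,b,c\ge0$. Hence

$$\|\boldsymbol\xi\|_1\le\|\mathbf h\|_1+\Delta\le\sum_kX_k+1001\Delta.$$

Taking expectations gives $1.5p\le0.6(2p+1)+1001\,\mathbb E\Delta$, so $\mathbb E\Delta\ge2\cdot10^{-4}p$.

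Changing one $\beta_j$ alters $\Delta$ by at most $2$, and changing one $\beta'_j$ alters it by at most $1$. By the bounded differences inequality [13], the probability in question is at most $\exp(-2(10^{-4}p)^2/(5p))=\exp(-c_0p)$. □

**Lemma 6.** *For $f_\emptyset$, every covering of $F$ by simplicial cones $\Lambda\subset\Lambda_1$ with $\zeta(\Lambda)\le1+\alpha$ has at least $\exp(c_0p/2)$ members.*

*Proof.* For $\mathbf x\in\Lambda_1$ put $\iota(\mathbf x)=(\mathbf w^+,\mathbf w^-,\mathbf v/H)\ge\mathbf 0$, where $\mathbf w^\pm$ are the positive and negative parts. Let $\Lambda$ be a member of the covering, with generators $\mathbf d_k$, and let $\Gamma$ be generated by the vectors $\iota(\mathbf d_k)$.

Suppose that $\Lambda$ contains a feasible point (5), say $\mathbf x=\sum_k\lambda_k\mathbf d_k$, and put $\mathbf h=\sum_k\lambda_k\iota(\mathbf d_k)\in\Gamma$. The first two blocks of $\mathbf h$ dominate $(\boldsymbol\beta,\mathbf 1-\boldsymbol\beta)$. The sum of their entries is

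$$\sum_k\lambda_k\|\mathbf w(\mathbf d_k)\|_1\le\varphi_\emptyset^\Lambda(\mathbf x)\le(1+\alpha)L\le(1+5\alpha)p.$$

The third block equals $\boldsymbol\beta'+(3/H)\mathbf 1$. Thus $\|\mathbf h-\boldsymbol\xi\|_1\le5\alpha p+3p/H<10^{-4}p$.

By Lemma 5, one cone accounts for at most a fraction $\exp(-c_0p)$ of all pairs $(\boldsymbol\beta,\boldsymbol\beta')$. All pairs with balanced $\boldsymbol\beta$ must be accounted for, and they form a fraction at least $(g+1)^{-\ell}\ge\exp(-c_0p/2)$. □

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for all large $n=2g\ell+1$. For every black-box strategy there is an instance with $O(n)$ constraints, a piecewise linear concave objective and $N(f)\le n$, on which the strategy, with probability at least $1/2$, makes more than $\exp(cn)$ evaluations or generates more than $\exp(cn)$ cones. This remains true if the strategy may delete all cones with $\zeta(\Lambda)\le1+10^{-5}$.*

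*Proof.* Let $Z=\{\mathbf z\}$, where $\mathbf z$ has an independent uniform sign on each group. By Lemma 4, $N(f_Z)\le n$.

Let the oracle for $f_\emptyset$ form its supergradient from $\operatorname{sign}\mathbf x$ and $\boldsymbol\sigma=\operatorname{sign}\mathbf w$. Its answer is valid for $f_Z$ whenever $\boldsymbol\sigma\in Y_Z$. The number $\boldsymbol\sigma\cdot\mathbf z$ is a sum of $\ell$ independent centered terms in $[-g,g]$. By Hoeffding's inequality [8],

$$\Pr[\boldsymbol\sigma\notin Y_Z]=\Pr[\boldsymbol\sigma\cdot\mathbf z>\alpha g\ell]\le\exp(-\alpha^2\ell/2).$$

Choose $c$ so that, for large $n$, the number $K=\exp(cn)$ satisfies $K\exp(-\alpha^2\ell/2)\le1/2$ and $K<\exp(c_0p/2)$. By Lemma 2, with probability at least $1/2$ the first $\lfloor K\rfloor$ evaluations for $f_Z$ agree with those for $f_\emptyset$.

On this event the strategy cannot finish within $K$ evaluations and $K$ cones. If it did, its leaves would have the same values of $\zeta$ for $f_\emptyset$, contrary to Lemma 6. Averaging over $\mathbf z$ yields a single instance. □

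The obstacle persists when $f$ is given explicitly. By a *bilinear instance* we mean a rational instance of (1) with $f(\mathbf x)=\min_{\mathbf y\in Y}\mathbf y\cdot\mathbf x$, where the polytope $Y$ is given as a projection of a system of linear inequalities.

We use a standard consequence of the PCP theorem [1] and parallel repetition [17]. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a loopless graph with a relation $R_e\subset\Sigma^2$ on each edge $e$, distinguish the case where some labeling of the vertices satisfies all edges from the case where every labeling satisfies at most a fraction $\delta$ of them.

**Theorem 8.** *For some absolute $c>0$, it is NP-hard to distinguish $N(f)\le n$ from $N(f)\ge\exp(cn)$ for bilinear instances with a given level $\gamma$, even when $F\subset C$ is guaranteed.*

*Proof.* Take $\delta=\alpha^4$. Using disjoint copies, we may assume that the graph is large. Consider all families of probability distributions $\nu_i$ on $\Sigma$, one for each vertex, and $\nu_e$ on $R_e$, one for each edge, such that $\nu_e$ has marginals $\nu_i,\nu_j$ for $e=(i,j)$. These families form a polytope with a description of polynomial size.

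Index the groups by the pairs $(e,\chi)$ with $\chi\in\{-1,1\}^{\Sigma\times\Sigma}$. Map each family to the vector $\mathbf z$ whose value on the group $(e,\chi)$ is $\sum_{a,b}\chi(a,b)\nu_e(a,b)$. Let $Z$ be the image. By linear programming duality, $f_Z$ is a bilinear instance computable in polynomial time. (Emptiness of $Z$ can be tested first.)

A labeling that satisfies all edges gives a point of $Z\cap\{-1,1\}^p$. Then $N(f_Z)\le n$ by Lemma 4.

In the other case, take any family and put $m_e=\max_{a,b}\nu_e(a,b)$. Label the vertices independently according to the $\nu_i$. Edge $e$ is satisfied with probability at least $m_e^2$, so the average of $m_e^2$ is at most $\alpha^4$. Averaging first over $\chi$ and then over $e$, we get

$$\|\mathbf z\|_1/p\le\mathbb E_e\|\nu_e\|_2\le\mathbb E_e\,m_e^{1/2}\le(\mathbb E_e\,m_e^2)^{1/4}\le\alpha.$$

Hence $Y_Z=[-1,1]^p$ and $f_Z=f_\emptyset$, and Lemma 6 applies. □

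In particular, unless P = NP, no deterministic conical algorithm finishes on all these instances in time polynomial in the input length and $N(f)$.

## 4 Verification without Cones

Theorem 7 depends on the cones being simplicial. We now remove this restriction and count only evaluations.

**Definition 2.** Let $0<\varepsilon<1$ and $\kappa=R/(\rho\varepsilon)$. A black-box method is an *ε-verifier* if it accepts with probability at least $2/3$ whenever $F\subset C$, and with probability at most $1/3$ whenever $F\not\subset(1+\varepsilon)C$. □

In [9], the dual solution of each deletion test is read as an inequality valid for the whole feasible set. Our method works directly with such inequalities. For a unit vector $\mathbf a$, let $h(\mathbf a)=\max_{\mathbf x\in F}\mathbf a\cdot\mathbf x$. Put

$$\delta=\rho\varepsilon/5,\qquad M=(3R/\delta)^n=(15\kappa)^n.$$

By the usual volume bound, the unit sphere has a $(\delta/R)$-net $U_0$, and $RB$ has a $\delta$-net $V$, each with at most $M$ points. Say that $\mathbf q$ *covers* $\mathbf a$ if $\mathbf a\cdot\mathbf q\ge h(\mathbf a)-3\delta$. Viewing a nested polytope as a set cover in this way is standard [14].

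We need the convex programs

$$(\mathrm P_k)\left|\begin{array}{ll}\text{maximize}&\min_{1\le i\le k}\{\mathbf a_i\cdot\mathbf q-h(\mathbf a_i)\}\\ \text{subject to}&\mathbf q\in C.\end{array}\right.$$

A known concave 1-Lipschitz function can be maximized to accuracy $\delta$ over a convex body $\rho B\subset C\subset RB$ with $(n\log2\kappa)^{O(1)}$ membership tests [7, Theorem 4.3.13]. The theorem returns a nearly feasible point. We obtain a point of $C$ by using a precision finer by a factor $O(R/\rho)$ and shrinking the answer toward $\mathbf 0$. Each membership test costs one value of $f$.

### Algorithm description

**Randomized covering algorithm**

**Step 1.** (*Initialization*) Let $U\leftarrow U_0$ and $\bar k\leftarrow\lceil\ln2M\rceil$.

**Step 2.** (*Sampling*) Draw $\mathbf a_1,\dots,\mathbf a_{\bar k}$ independently and uniformly from $U$. For each $k\le\bar k$, find a $\delta$-optimal solution $\mathbf q^k\in C$ of $(\mathrm P_k)$.

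**Step 3.** (*Violation test*) If $\mathbf a_1\cdot\mathbf q^1<h(\mathbf a_1)-\delta$, reject and return a maximizer of $\mathbf a_1\cdot\mathbf x$ over $F$.

**Step 4.** (*Covering*) Remove from $U$ every vector covered by some $\mathbf q^k$. If $U$ is empty, accept. Otherwise go to Step 2. □

**Lemma 9.** *The algorithm stops within $M$ iterations. If it rejects, the returned point is feasible and has $f<\gamma$. If it accepts, then $F\subset C+\rho\varepsilon B\subset(1+\varepsilon)C$.*

*Proof.* On rejection, $\max_{\mathbf q\in C}\mathbf a_1\cdot\mathbf q<h(\mathbf a_1)$, so the returned point is outside $C$. Every other iteration removes $\mathbf a_1$ from $U$.

Suppose that the algorithm accepts, and let $\mathbf a'$ be a unit vector. Choose $\mathbf a\in U_0$ within $\delta/R$ of $\mathbf a'$, and a point $\mathbf q\in C$ covering $\mathbf a$. Then

$$h(\mathbf a')\le h(\mathbf a)+\delta\le\mathbf a\cdot\mathbf q+4\delta\le\mathbf a'\cdot\mathbf q+5\delta.$$

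Comparing support functions gives $F\subset C+5\delta B$. Finally, $5\delta B=\rho\varepsilon B\subset\varepsilon C$. □

The next lemma is where we use the idea of [16]. There a random point of a convex set is analyzed by volume. Here a union bound shows that any $\delta$-optimal solution will do.

**Lemma 10.** *Let $S=S(f)<\infty$ and $1\le k\le\bar k$. Conditionally on the past, an iteration removes at least a fraction $\vartheta=S^{-1}(2M)^{-1/k}$ of $U$ with probability at least $S^{-k}/2$.*

*Proof.* Take $S$ points of $C$ whose convex hull contains $F$. For each $\mathbf a\in U$, one of them satisfies $\mathbf a\cdot\mathbf q\ge h(\mathbf a)$. So a single point does this for at least a fraction $1/S$ of $U$. With probability at least $S^{-k}$, the optimal value of $(\mathrm P_k)$ is therefore nonnegative.

For $\mathbf z\in V$ let $U(\mathbf z)=\{\mathbf a\in U\mid\mathbf a\cdot\mathbf z\ge h(\mathbf a)-2\delta\}$. Call $\mathbf z$ *light* if $|U(\mathbf z)|<\vartheta|U|$. The probability that $\mathbf a_1,\dots,\mathbf a_k\in U(\mathbf z)$ for some light $\mathbf z$ is at most $M\vartheta^k=S^{-k}/2$.

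Thus, with probability at least $S^{-k}/2$, the first event occurs and the second does not. In this case choose $\mathbf z\in V$ within $\delta$ of $\mathbf q^k$. Since $\mathbf a_i\cdot\mathbf q^k\ge h(\mathbf a_i)-\delta$ for $i\le k$, all these $\mathbf a_i$ lie in $U(\mathbf z)$. Hence $\mathbf z$ is not light. Finally, $\mathbf q^k$ covers every vector of $U(\mathbf z)$. □

**Theorem 11.** *Under (a) and (b), the randomized covering algorithm is an ε-verifier that never errs and uses only values of $f$. If $F\subset C$, its expected number of evaluations is at most*

$$(n\log2\kappa)^{O(1)}\exp\Big(4\sqrt{n\,\ln S(f)\,\ln(30\kappa)}\Big),$$

*where $S(f)\le N(f)+n$. It needs no knowledge of $S(f)$ or $N(f)$.*

*Proof.* Correctness is Lemma 9. If $F\subset C$, then $2\le S<\infty$. If $S>2M$, the bound follows from Lemma 9, since $2M\le(30\kappa)^n$.

Otherwise take $k=\lceil\sqrt{\ln2M/\ln S}\,\rceil\le\bar k$ and put $\lambda=\vartheta S^{-k}/2$. By Lemma 10, the expected size of $U$ after $j$ iterations is at most $Me^{-\lambda j}$. The expected number of iterations is therefore at most

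$$\sum_{j\ge0}\min\{1,Me^{-\lambda j}\}=O(\lambda^{-1}\ln M).$$

Moreover,

$$\lambda^{-1}=2S^{k+1}(2M)^{1/k}\le2S^2\exp\big(2\sqrt{\ln S\,\ln2M}\big)\le2\exp\big(4\sqrt{\ln S\,\ln2M}\big).$$

Each iteration costs $(n\log2\kappa)^{O(1)}$ evaluations. □

Only closedness and convexity of $C$ were used. The theorem therefore also covers upper semicontinuous quasiconcave objectives.

## 5 Optimality of the Exponent

We now show that the square root in Theorem 11 cannot be avoided, even when a short subdivision tree exists. The construction uses two random sets of size about $\sqrt n$ or larger, in the spirit of the disjointness bound of Babai, Frankl and Simon [3].

Let $s$ be a sufficiently large multiple of $4$, let $t\ge1$ be an integer, and put $m=ts^2$ and $n=1+m+ts$. Write $\mathbf x=(x_0,\mathbf u,\mathbf y)$, with $\mathbf u\in\mathbb R^m$ and $\mathbf y\in\mathbb R^{t\times s}$. Divide the indices of $\mathbf u$ into rows $I_1,\dots,I_t$ of size $s^2$, and write $u(T)=\sum_{i\in T}u_i$. Define $D$ by

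$$x_0\le1,\qquad u_i\le x_0+\eta,\qquad u(I_r)\ge(s^2-s/4)x_0-\eta,\qquad |y_{rj}-2sx_0|\le\eta,\tag{7}$$

for all $i,r,j$. For a nonempty compact set $W\subset[0,2]^m$ put

$$\varphi_W(\mathbf x)=\eta\|\mathbf x\|_1+\max\Big\{0,\ 2x_0-\min_{\boldsymbol\sigma\in W}\boldsymbol\sigma\cdot\mathbf u\Big\},\qquad L=2-\frac1{5s}.$$

Conditions (a) and (3) hold. We use three choices of $W$.

The first is

$$W_0=\{\boldsymbol\sigma'+\boldsymbol\sigma''\mid\boldsymbol\sigma'\in[0,2/m]^m,\ \mathbf 1\cdot\boldsymbol\sigma'=1,\ \boldsymbol\sigma''\in[0,1]^m\}.$$

For the second, let $\theta$ partition each row $I_r$ into $s$ blocks $T_{r1},\dots,T_{rs}$ of size $s$. A *selection* is a set $T=T_{1j_1}\cup\dots\cup T_{tj_t}$. Put

$$W_\theta=\{\boldsymbol\sigma\in W_0\mid\sigma(T)\ge1/(2s)\text{ for every selection }T\}.$$

This set contains $\mathbf 1/m$.

For the third, let $E$ consist of $s/4$ indices from each row, and put $W_E=W_0\cup\{\mathbf 1_E\}$. Denote the three objectives $-\varphi_W$ by $f_0$, $f_\theta$ and $f_E$.

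**Lemma 12.** *For every $\theta$, $N(f_\theta)\le ns^t$.*

*Proof.* Let $\mathbf e_0,\mathbf e_i,\mathbf e_{rj}$ be the unit vectors of $x_0,u_i,y_{rj}$. We subdivide in three stages.

First, for each $(r,j)$ and each $i\in T_{rj}$ in turn, subdivide the current cone via $\mathbf d_i=\mathbf e_i+\mathbf e_{rj}$, and continue with the child that loses $\mathbf e_i$. Before this step, the coefficient on $\mathbf e_i$ is $u_i$. The coefficient on $\mathbf e_{rj}$ is $y_{rj}$ minus the entries of $\mathbf u$ already treated in $T_{rj}$. By (2) and (7), feasible points of the other child satisfy

$$2sx_0-\eta\le y_{rj}\le u(T_{rj})\le s(x_0+\eta),$$

so that child is thin. After this stage, the coefficients on $\mathbf e_0,\mathbf d_i,\mathbf e_{rj}$ are $x_0$, $u_i$ and $y_{rj}-u(T_{rj})$.

Second, for $r=1,\dots,t$ in turn, subdivide every current cone via $\sum_j\mathbf e_{rj}$. This gives one cone for each selection $T=\bigcup_rT_{rj_r}$, on which $j_r$ minimizes $y_{rj}-u(T_{rj})$ for every $r$. Feasible points of this cone satisfy $u(T_{rj_r})\ge u(T_{rj})-2\eta$ for all $j$. Averaging over $j$ gives $u(T_{rj_r})\ge(s-1/4)x_0-3\eta$. Since every entry is at most $x_0+\eta$, we get

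$$u_i\ge\tfrac34x_0-(s+2)\eta\qquad(i\in T).\tag{8}$$

Third, subdivide the cone of $T$ via $\mathbf d_T=\mathbf e_0+\frac12\sum_{i\in T}\mathbf d_i$. A child that loses $\mathbf d_i$ satisfies $u_i\le x_0/2$, and is thin by (8).

In the remaining child $\Lambda$, the coefficient on $\mathbf d_T$ is $x_0$. The second term of $\varphi_{W_\theta}$ is at most $2-1/(4s)$ at $\mathbf d_T$. It vanishes at the other generators, which are nonnegative and have $x_0=0$. Hence, on $D\cap\Lambda$,

$$\varphi_{W_\theta}^\Lambda(\mathbf x)\le2-\frac1{4s}+O(n^{-2})\le L.$$

The number of leaves is $m+s^t(ts+1)\le ns^t$. □

Let the oracle for $f_0$ form its supergradient from $\operatorname{sign}\mathbf x$ and one active term of the maximum. This term is either $0$ or $2x_0-\boldsymbol\sigma\cdot\mathbf u$ with $\boldsymbol\sigma\in W_0$.

**Lemma 13.** *Let $\theta$ and $E$ be uniformly random. For each $\mathbf x\in\mathbb R^n$, the answer for $f_0$ is valid for $f_\theta$ with probability at least $1-\exp(-ts/10)$. The same holds for $f_E$.*

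*Proof.* The answer is valid for $f_\theta$ if the active term is $0$, or if its vector $\boldsymbol\sigma=\boldsymbol\sigma'+\boldsymbol\sigma''$ belongs to $W_\theta$.

Fix $j_1,\dots,j_t$, and let $T$ be the resulting random selection. The number $(m/2)\sigma'(T)$ is a sum of $ts$ terms in $[0,1]$, drawn without replacement within each row and independently across rows. Its mean is $ts/2$. Hoeffding's bound applies to such sampling [8, Theorem 4], and gives

$$\Pr[\sigma(T)<1/(2s)]\le\Pr[(m/2)\sigma'(T)<ts/4]\le\exp(-ts/8).$$

The union bound over all selections gives $s^t\exp(-ts/8)\le\exp(-ts/10)$, since $s$ is large.

For $f_E$, let $J$ index $m/2$ smallest entries of $\mathbf u$. Then

$$\min_{\boldsymbol\sigma\in W_0}\boldsymbol\sigma\cdot\mathbf u=\frac2m\,u(J)-\|\mathbf u^-\|_1.$$

If $E$ contains an index $i\notin J$, then $u(E)\ge u_i-\|\mathbf u^-\|_1$, which is at least this minimum. Hence $f_E(\mathbf x)=f_0(\mathbf x)$. Since $f_E\le f_0$ everywhere, the supergradient is valid too. Finally, by the inequality of arithmetic and geometric means,

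$$\Pr[E\subset J]\le\prod_{r=1}^t\Big(\frac{|J\cap I_r|}{s^2}\Big)^{s/4}\le2^{-ts/4}\le\exp(-ts/10).\qquad\square$$

**Theorem 14.** *Let $s$ be a sufficiently large multiple of $4$, let $t\ge1$ and $n=1+ts^2+ts$, and let $\varepsilon\le1/(10s)$. For every ε-verifier there is a piecewise linear concave instance with $O(n)$ constraints, $R/\rho=3n^{7/2}$ and $N(f)\le ns^t$, on which the verifier makes at least $\exp(ts/10)/12$ evaluations with probability at least $1/6$.*

*Proof.* The point $x_0=1$, $\mathbf u=\mathbf 1-\mathbf 1_E$, $\mathbf y=2s\mathbf 1$ is feasible and has $\varphi_{W_E}\ge2>(1+\varepsilon)L$. So the verifier accepts each $f_E$ with probability at most $1/3$.

Let $K=\lfloor\exp(ts/10)/12\rfloor$, and let $P(f)$ be the probability of accepting $f$ within $K$ evaluations. Applying Lemmas 2 and 13 twice, we obtain

$$\mathbb E_\theta P(f_\theta)\le P(f_0)+\tfrac1{12}\le\mathbb E_EP(f_E)+\tfrac16\le\tfrac12.$$

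Fix $\theta$ with $P(f_\theta)\le1/2$. By Lemma 12, $F\subset C$ holds for $f_\theta$, so it is accepted with probability at least $2/3$. Hence more than $K$ evaluations are made with probability at least $1/6$. □

To compare the two bounds, put $\bar N=ns^t$ and $\varepsilon=1/(10s)$, so that $\kappa\le n^5$. Since $n\le2ts^2$ and $\ln\bar N\le2t\ln n$, we have

$$ts\ge\tfrac12\sqrt{n\ln\bar N/\ln n}.$$

The exponent in Theorem 11 is $O(\sqrt{n\ln\bar N\ln n})$. The two exponents therefore differ by a factor $O(\log n)$, uniformly in $s$ and $t$. The case $t=1$ reads as follows.

**Corollary 15.** *Fix $a\ge5$, and let $n=s^2+s+1$ with $s$ a large multiple of $4$. Over the instances and tolerances with $N(f)\le n^a$ and $\kappa\le n^a$, the best worst-case expected number of evaluations of an ε-verifier lies between $\exp(\Omega(\sqrt n))$ and $\exp(O(\sqrt n\log n))$.* □

## 6 Concluding remark

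We have measured algorithms for concave minimization against the best subdivision of the given instance. A similar instance-wise viewpoint has been taken for certified Lipschitz optimization [4]. On polynomially conditioned instances that admit polynomially many cones, every black-box subdivision strategy still needs exponential work in the worst case. Unrestricted methods need $\exp(n^{1/2+o(1)})$ evaluations, and this many suffice.

These results concern proving a given bound, not finding a good incumbent. The constant $c$ in Theorems 7 and 8 is extremely small, so those theorems are asymptotic statements. Their objectives are piecewise linear, and we make no claim about special classes such as quadratic functions. A logarithmic gap remains between the exponents of Theorems 11 and 14. Finally, the covering algorithm maintains a net of exponential size, and we do not know whether its bound can also be attained in running time.
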